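\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}

\def\1{{\mathbf 1}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\M{{\mathcal M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\Large {\sc A dominant areal interpolation method}\\
{\sc for count data and the effective size of a map}}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.}
Counts published on administrative zones are routinely transferred to a fine grid with the help of auxiliary variables. Many methods compete for this task, and their errors cannot be computed because the grid counts are missing. We determine how well they can be compared from the source counts alone. The point pattern and the auxiliary information are assumed stationary and weakly dependent, but the points may interact and no regression model is assumed. To every partition into source zones we attach a number $\nu$, computed from the zones. When the dependence has finite range, an explicit predictor is as accurate at grid level as the best of any $K$ dasymetric methods (for the deviance), or of any $K$ regression methods (for the mean square error), up to a term of order $\min\{1,(\log K)/\nu\}$. This order is minimax for each partition. The number $\nu$ is governed by the corners of the zones: $n$ zones of $m$ cells give $\nu=n/m$ if they are rectangles, and $\nu$ of order $n/\sqrt m$ if they are curved. We deduce a necessary and sufficient geometric condition for the existence of an asymptotically dominant technique, and we also characterize its existence when the range is unbounded. Dasymetric methods judged by mean square error can be matched up to an additional term of order $1/m$, and on regular grids some additional term is unavoidable.

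\section{Introduction}

Population, housing and disease counts are usually released on administrative zones, whereas their users often need them on a fine regular grid. Passing from one support to the other is an areal interpolation problem (Goodchild and Lam 1980). The practitioner must choose between areal weighting, dasymetric weighting by one of many auxiliary variables, and various regressions, without seeing the grid counts by which the choice would be judged.

Theory gives limited guidance. Sadahiro (1999) studies how the size and shape of the zones affect the error of areal weighting. Do, Thomas-Agnan and Vanhems (2015) compare four methods for a Poisson process whose intensity is linear in an auxiliary variable. They find that none of the classical methods always dominates, and that a scaled Poisson regression is asymptotically the best within their model. They leave interacting points for later work and examine misspecification by simulation. When no model is trusted, the usual recourse is to measure the fit on the source zones. Arambepola et al.\ (2020) point out that the relation between such measures and fine scale accuracy is unclear, and they find a correlation of only about $0.5$ between the two in simulations. Huang (2026) shows, for stationary fields, that a zonal regression slope is unbiased for all zonings only if the symmetrized cross-covariance of the covariate and the residual vanishes at every lag.

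We ask whether one technique can match the best of the competing methods when no regression model is assumed, and how this depends on the number, size and shape of the sources. We answer by finding the minimax excess error, up to constant factors, for every system of source zones. Three restrictions remain: the data are stationary and weakly dependent, the zones are drawn independently of the data, and the targets are nested in the sources.

The closest results concern learning from label proportions, where the cells are independent and identically distributed. With $n$ groups and $K$ candidates, Busa-Fekete et al.\ (2025) and Applebaum et al.\ (2025) obtain excess errors of order $(\log K)/n$ when one candidate is the true regression function and $\sqrt{(\log K)/n}$ otherwise, up to logarithmic factors in the first paper. Chen et al.\ (2026) treat independent pairs under more general designs, for which they define an effective sample size. The last two papers reduce the problem to a covariance and estimate it by a centered bilinear form. We do the same, and for independent cells our estimator is essentially theirs. Independence, however, makes the shape of the groups irrelevant. With spatial dependence that estimator is biased, and the information carried by the data can be far smaller than $n$. We remove the bias by inverting the regularization formula of geostatistics (Journel and Huijbregts 1978, Goovaerts 2008), and we combine the candidates by $Q$-aggregation (Dai, Rigollet and Zhang 2012). Our geometric results use an algebraic argument of Kari and Szabados (2020).

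Section \ref{count} presents the model. Section \ref{methods} recalls the competing methods and introduces the effective size of a map and a new predictor. Section \ref{acc1} contains the main result, Theorem \ref{main}, its geometric interpretation and a toy example. Section \ref{acc2} deals with sequences of maps and with unknown or unbounded range. The appendix gathers the proofs.

\section{Count data and stationary point pattern model}
\label{count}

The {\bf targets} are the cells of a regular grid, indexed by $t\in\Z^d$. We write $|h|$ for the maximum norm of $h\in\Z^d$ and $B_\ell=\{h:|h|\le\ell\}$. The region $\Omega$ is a set of $N$ cells. A {\bf map} is a partition of $\Omega$ into $n$ nonempty {\bf sources} $S$, and $|S|$ is the number of cells of $S$. We assume throughout that $N\ge 2n$. Otherwise the map is arbitrary: the sources may be disconnected and of very unequal sizes.

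Let $Y_t$ be the number of points of an unreleased point pattern in cell $t$. Let $X_t$ be the auxiliary information on that cell, with values in any measurable space. It may for instance describe the land cover of the cell and of its neighbours. For any array $v$ we write $v_S=\sum_{t\in S}v_t$. The {\bf data} are the source counts $Y_S$ and the field $X=(X_t)_{t\in\Z^d}$. A predictor $\hat Y=(\hat Y_t)_{t\in\Omega}$ is any function of the data.

Given integers $\ell\ge0$ and $L\ge2\ell$ and a real $M\ge4$, the model $\M(\ell,L,M)$ consists of the laws which satisfy the following conditions.
\begin{itemize}
\item[(C1)] The field $(Y_t,X_t)_{t\in\Z^d}$ is stationary, and its restrictions to any two sets at distance larger than $L$ are independent.
\item[(C2)] $Y_0$ and $X_h$ are independent whenever $|h|>\ell$.
\item[(C3)] $\E(Y_t\mid X)\ge1/M$ and $\E(e^{Y_t/M}\mid X)\le2$.
\end{itemize}
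Condition (C2) only names the range $\ell$ at which the auxiliary information acts. Every stationary field with finite range of dependence which satisfies (C3) belongs to one of these models. The points may cluster or repel each other, important covariates may be missing, and the observed ones may be displaced or act nonlinearly. The Poisson model with means $\alpha+\beta X_t$, for a bounded stationary $X$ of finite range, is a special case with $\ell=0$.

Unless otherwise stated, $c$ and $C$ denote positive constants which depend only on $d,\ell,L,M$ and may change from line to line. They never depend on the map. We make no attempt to optimize them.

\section{Methods}
\label{methods}

\subsection{Prediction techniques}

A {\bf score} is a measurable function $u$ of the auxiliary information with $|u|\le M$. We write $u_t=u(X_t)$. Each score defines a dasymetric predictor and an adjusted regression predictor: for $t\in S$,
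\[
\hat Y^{DAX}_t(u)=\frac{e^{u_t}}{\sum_{s\in S}e^{u_s}}\,Y_S,
\qquad
\hat Y^{AdR}_t(u)=u_t+\frac{Y_S-u_S}{|S|}.
\]
Both preserve the source counts. For $u=0$ both reduce to areal weighting, $\hat Y^{DAW}=\Pi Y$, where $\Pi$ is the orthogonal projection of $\mathbb R^\Omega$ which averages within sources. The scaled Poisson regression of Do et al.\ (2015) is $\hat Y^{DAX}(u)$ with $e^{u(x)}=\hat\alpha+\hat\beta x$. Since $Y-\hat Y^{AdR}(u)=(I-\Pi)(Y-u)$, the plain regression predictor $u_t$ never has a smaller sum of squared errors than its adjusted version.

\subsection{Prediction error criteria}

Accuracy is measured at target level, by the Poisson deviance or by the mean square error:
\[
\Er^D(\hat Y)=\frac2N\sum_{t\in\Omega}\Big(Y_t\log\frac{Y_t}{\hat Y_t}-Y_t+\hat Y_t\Big),
\qquad
\Er^Q(\hat Y)=\frac1N\sum_{t\in\Omega}(\hat Y_t-Y_t)^2 .
\]
For the deviance, predictors are nonnegative and the logarithmic term is zero when $Y_t=0$. These are the errors actually committed on $\Omega$, so they are random variables.

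We treat two settings together. In {\bf setting D}, $\Er=\Er^D$ and $\Er(u)$ is the error of $\hat Y^{DAX}(u)$. In {\bf setting Q}, $\Er=\Er^Q$ and $\Er(u)$ is the error of $\hat Y^{AdR}(u)$. Dasymetric predictors under mean square error are the subject of section \ref{mixed}.

The {\bf gain} of a score over areal weighting is $G(u)=\Er(0)-\Er(u)$. Expanding the errors gives
\begin{equation}\label{gain}
G(u)=2T(u)-H(u),\qquad T(u)=\frac1N\sum_{t\in\Omega}Y_tu_t,
\end{equation}
where, in settings D and Q respectively,
\[
H(u)=\frac2N\sum_SY_S\log\Big(\frac1{|S|}\sum_{t\in S}e^{u_t}\Big),
\qquad
H(u)=\frac2N\langle\Pi Y,u\rangle+\frac1N\|u-\Pi u\|^2 .
\]
The term $H(u)$ is a function of the data. Only $T(u)$ involves the missing counts.

\subsection{Effective size and combined predictor}

A {\bf filter} is a finitely supported function $f:\Z^d\to\mathbb R$, and $\|f\|_1=\sum_h|f(h)|$. Let $\gamma(h)=\sum_S|S\cap(S+h)|/|S|$ be the pooled covariogram of the map. We put
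\[
\Gamma(f,g)=\sum_{h,h'}f(h)g(h')\gamma(h-h')
=\sum_S\frac1{|S|}\sum_{z\in\Z^d}(f*\1_S)(z)\,(g*\1_S)(z)
\]
and $\Gamma(f)=\Gamma(f,f)$, where $*$ denotes convolution. The {\bf effective size} of the map at range $\ell$ is
\begin{equation}\label{nu}
\nu_\ell=\min\{\Gamma(f):\ f\text{ supported in }B_\ell,\ f(0)=1\}.
\end{equation}

\begin{lemma}\label{filter}
We have $0<\nu_\ell\le\nu_0=n$. The minimizer $f_\ell$ in \eqref{nu} is unique and satisfies $\Gamma(f_\ell,g)=\nu_\ell\,g(0)$ for every $g$ supported in $B_\ell$. Moreover $\|f_\ell\|_1\le|B_\ell|!$ for every map.
\end{lemma}

Let $\bar Y$ and $\bar u$ denote averages over $\Omega$. For a filter $a$ we estimate $T(u)$ and $G(u)$ by
\begin{equation}\label{That}
\hat T_a(u)=\bar Y\bar u+\sum_{t\in\Omega}(\hat Y^{DAW}_t-\bar Y)\sum_ha(h)\,u_{t+h},
\qquad
\hat G_a(u)=2\hat T_a(u)-H(u).
\end{equation}
We write $\hat G$ for the choice $a=f_\ell/\nu_\ell$. It uses $X$ only within distance $\ell$ of $\Omega$.

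Given scores $u^1,\dots,u^K$, let $\hat\theta$ maximize the concave function
\begin{equation}\label{agg}
\theta\mapsto\hat G\Big(\sum_k\theta_ku^k\Big)+\sum_k\theta_k\hat G(u^k)
\end{equation}
over the probability vectors $\theta$. The {\bf combined predictor} is the one with score $\hat u=\sum_k\hat\theta_ku^k$. Computing it requires one linear system of size $|B_\ell|$ and one convex program in $K$ variables.

\section{Relative accuracy of the combined predictor: finite distance assessment}
\label{acc1}

\subsection{General map}

The first result says that methods can be compared at target level without any target count.

\begin{proposition}\label{valid}
In both settings, for every map, every law in $\M(\ell,L,M)$, every score $u$ and every $x\ge1$, with probability at least $1-e^{-x}$,
\[
|\hat G(u)-G(u)|\le C\Big(\sqrt{x/\nu_\ell}+x/\nu_\ell\Big).
\]
\end{proposition}

Matching the best method is possible at a faster rate, and this rate cannot be improved on any map.

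\begin{theorem}\label{main}
The following statements hold in both settings, for every map and every $K\ge2$.
\begin{itemize}
\item[(i)] For all scores $u^1,\dots,u^K$ and every law in $\M(\ell,L,M)$,
\[
\E\Big[\Er(\hat u)-\min_k\Er(u^k)\Big]\le C\min\Big\{1,\frac{\log K}{\nu_\ell}\Big\}.
\]
For $x>0$, the difference in brackets is at most $C(\log K+x)/\nu_\ell$ with probability at least $1-e^{-x}$.
\item[(ii)] There are scores $u^1,\dots,u^K$ such that every predictor $\hat Y$ satisfies, for some law in $\M(\ell,L,M)$,
\[
\E\Er(\hat Y)-\min_k\E\Er(u^k)\ge c\min\Big\{1,\frac{\log K}{\nu_\ell}\Big\}.
\]
\end{itemize}
\end{theorem}

The order $(\log K)/\nu$ is the one at which the best of $K$ regression functions can be matched from $\nu$ independent and fully observed pairs (Tsybakov 2003). For the purpose of choosing a method, the whole map is therefore worth $\nu_\ell$ observed cells. The lower bound applies to predictors of any form. It uses only independent $X_t$ and counts which are Poisson given $X$.

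The minimum in (i) is inside the expectation, so the competitor may be chosen after seeing all the target counts. This extends the result to fitted methods. Indeed $|G(u)-G(u')|\le C(1+\bar Y)\sup|u-u'|$. If a class of scores has a uniform $\delta$-net of $K$ elements, the combined predictor built on the net thus matches the best element of the class up to $C(\delta+(\log K)/\nu_\ell)$. Suppose for example that $X_t$ is real and bounded, and that $(\alpha,\beta)$ is confined to a compact set on which $\alpha+\beta X_t$ is bounded away from zero. Then we match the scaled Poisson regression in setting D, and the ordinary one in setting Q, up to a term of order $\log(2+\nu_\ell)/\nu_\ell$. This holds however $\alpha$ and $\beta$ are estimated, and whether or not their model is true.

\subsection{Size and shape of the sources}

We now describe what $\nu_\ell$ measures. Let $\delta_v$ be the unit mass at $v$. For $q\ge1$, let $\Delta_q$ be the convolution product of the filters $\delta_0-\delta_v$ over all $v$ with $0<|v|\le q$. A {\bf corner of order $q$} of $S$ is a cell at which $\Delta_q*\1_S$ does not vanish. Let $\cor_q(S)$ be the number of these corners, and put
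\[
\Theta_q=\sum_S\frac{\cor_q(S)}{|S|}.
\]
A cell is not a corner if, on a large enough neighbourhood of it, $S$ is invariant under one of the translations $v$. In the plane this excludes the interior of $S$ and the straight parts of its boundary in these directions. The corners of a rectangle thus lie near its four vertices.

\begin{theorem}\label{corners}
For every $\ell$ there are $q$ and $c>0$, depending only on $d$ and $\ell$, such that $\nu_\ell\ge c\,\Theta_q$ for all maps. Conversely, for every $q$ there are $\ell$ and $C$, depending only on $d$ and $q$, such that $\nu_\ell\le C\,\Theta_q$ for all maps.
\end{theorem}

Let $\per(S)$ be the number of cell faces on the boundary of $S$.

\begin{proposition}\label{shapes}
Let $\ell\ge1$.
\begin{itemize}
\item[(i)] For every map, $c\sum_S1/|S|\le\nu_\ell\le\sum_S\per(S)/|S|$.
\item[(ii)] If every source is a box whose sides exceed $\ell$, then $\nu_\ell=\sum_S1/|S|$, and $f_\ell$ is the $d$-fold tensor product of $(-\frac12,1,-\frac12)$.
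\item[(iii)] Fix finitely many planar domains, each bounded by a piecewise $C^1$ Jordan curve which is not a polygon. Suppose that every source consists of the lattice points in a translate of one of these domains dilated by $r$, boundary points being assigned arbitrarily. Then $cn/r\le\nu_\ell\le Cn/r$ for large $r$, with constants which also depend on the domains.
\end{itemize}
\end{proposition}

With $n$ planar sources of about $m$ cells, the effective size is $n$ when $\ell=0$. As soon as the auxiliary information may act on a neighbouring cell, it falls to the order $n/\sqrt m$ for curved sources and to $n/m$ for rectangles. For given areas, rectangles are the least informative sources up to a constant factor.

\subsection{Dasymetric predictors and mean square error}
\label{mixed}

The mean square error of a dasymetric predictor involves the products $Y_tY_S$. It therefore depends on the interaction between points, which the source counts may not reveal. The next theorem shows that this effect is small for large sources, but that it does not vanish as their number grows.

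\begin{theorem}\label{mse}
\begin{itemize}
\item[(i)] For every map and all scores $u^1,\dots,u^K$ with $K\ge2$, there is a predictor $\hat Y$ such that, for every law in $\M(\ell,L,M)$,
\[
\E\Er^Q(\hat Y)\le\min_k\E\Er^Q\big(\hat Y^{DAX}(u^k)\big)+C\Big(\frac{\log(K+\nu_\ell)}{\nu_\ell}+\frac nN\Big).
\]
\item[(ii)] Let $d=2$ and $r\ge3$. There are two scores, two laws in $\M(1,2,4)$ and a number $c_r>0$ with the following properties on every map made of squares of the regular grid of side $r$. Under both laws, the data are distributed as in a Poisson model with means $1+\beta X_t$. For every predictor $\hat Y$, under one of the two laws,
\[
\E\Er^Q(\hat Y)\ge\min_{k=1,2}\E\Er^Q\big(\hat Y^{DAX}(u^k)\big)+c_r .
\]
\end{itemize}
\end{theorem}

For this family and this criterion, the conclusion of Do et al.\ (2015) that no method always dominates thus extends to all possible methods once interactions are allowed. No test of the Poisson model on the source data can detect the difficulty.

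\subsection{Toy example}

Let the sources be squares of $10\times10$ cells, let the $X_t$ be independent symmetric signs, and let $e=(1,0)$. Given $X$, let the counts be independent and Poisson with means $1-\frac14X_t+\frac12X_{t+e}$. People thus live next to the marked cells rather than on them. In setting Q, the score $\alpha+\beta x$ has expected gain $-0.504\,\beta-0.99\,\beta^2$, so a useful slope is negative.

The regression slope at source level is $\Cov(Y_S,X_S)/\Var(X_S)=-\frac14+\frac12\cdot\frac9{10}=0.2$. The best least squares fit on the sources therefore converges to a method whose expected gain is $-0.14$, which is worse than areal weighting. With $\ell=1$ the estimator $\hat G$ is consistent, and it prefers the slope $-0.25$, whose expected gain is $0.064$. By Proposition \ref{shapes}, $\nu_1=n/100$: ten thousand sources are worth one hundred observed cells.

\section{Relative accuracy when the range is unknown: asymptotic assessment}
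\label{acc2}

We now consider a sequence of maps, in setting D or Q. A sequence of predictors {\bf dominates} a fixed finite list of scores on a model if
\[
\limsup\ \sup\Big[\E\Er(\hat Y)-\min_k\E\Er(u^k)\Big]\le0,
\]
where the supremum is over the laws of the model and the limit is along the sequence.

\subsection{Finite range}

\begin{theorem}\label{iff}
Every finite list of scores can be dominated on every model $\M(\ell,L,M)$ if and only if $\Theta_q\to\infty$ for every $q$. In that case the predictors can be chosen without knowing $\ell$, $L$ or $M$.
\end{theorem}

For sources of about $m$ cells, the condition is $n/m\to\infty$ for rectangles and $n/\sqrt m\to\infty$ for the curved sources of Proposition \ref{shapes}. A large number of sources is not enough.

\subsection{Unbounded range}

We finally drop (C1)--(C3). Given the scores, let $\M_\infty(M)$ be the set of stationary laws with $\E Y_0^4<\infty$ and the following property. For each score $u$, every joint cumulant of order two or four of the field $(Y_t,u_t)$ is absolutely summable over its lags, with sum at most $M$. This is Brillinger's mixing condition up to order four. In this subsection the constants depend only on $M$. The constraint on the support in \eqref{nu} is replaced by a penalty:
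\[
\nu_*=\inf\{\Gamma(f)+\|f\|_1^2:\ f\text{ a filter},\ f(0)=1\}.
\]

\begin{theorem}\label{long}
Let $M$ exceed a suitable absolute constant. The following statements hold in both settings.
\begin{itemize}
\item[(i)] For every map there is a filter $a$, depending only on the map, such that $\E(\hat G_a(u)-G(u))^2\le C/\nu_*$ on $\M_\infty(M)$. Among $K$ scores, the one which maximizes $\hat G_a$ has expected excess error at most $C\sqrt{K/\nu_*}$.
\item[(ii)] For every map and the score $u(x)=x$ on $\{-1,1\}$, every estimator $\tilde G$ satisfies $\E(\tilde G-G(u))^2\ge c/\nu_*$ for some law in $\M_\infty(M)$.
\item[(iii)] Every finite list of scores can be dominated on $\M_\infty(M)$ if and only if $\nu_*\to\infty$.
\end{itemize}
\end{theorem}

Let $\kappa(\omega)=\sum_S|S|^{-1}|\sum_{t\in S}e^{i\omega\cdot t}|^2$. Since $\|f\|_1\ge\|f\|_2$, Parseval's identity and the Cauchy--Schwarz inequality show that $\nu_*$ is at least the harmonic mean of $1+\kappa$ on $[0,2\pi]^d$. Sources of bounded diameter have finitely many shapes, so for them $n\to\infty$ implies $\kappa\to\infty$ almost everywhere, and hence $\nu_*\to\infty$. For squares of $m=r^2$ cells we have $\kappa(\omega)\ge(n/m)\prod_i\sin^2(r\omega_i/2)$ and $\nu_*\le n/m+16$. The condition is then again $n/m\to\infty$.

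\section{Conclusion}

Dasymetric methods under the deviance, and regression methods under the mean square error, can be compared at target level from the source counts, without a Poisson assumption or a correct regression. In each case one predictor is as good as the best candidate, up to a term which is unavoidable. The geometry of the sources enters this term through a single number, which can be computed before any count is seen and which is governed by the corners of the sources.

Some questions remain open. Our constants grow quickly with the range. For unbounded range we have the minimax order for estimating gains and the condition for dominance, but not the minimax order of the excess error. We have not determined the order in $r$ of the best constant $c_r$ in Theorem \ref{mse}. Finally, zones drawn in view of the population itself fall outside our model.

\section{Appendix}
\subsection{Proofs}

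\subsubsection{Proof of Lemma \ref{filter}}

If $f\ne0$, then $f*\1_S$ does not vanish at the sum of the lexicographically largest points of $S$ and of the support of $f$. Hence $\Gamma$ is positive definite, and $\Gamma(\delta_0)=n$. The minimizer is characterized by $\Gamma(f_\ell,g)=0$ for all $g$ supported in $B_\ell$ with $g(0)=0$. Applying this to $g-g(0)f_\ell$ gives the identity.

The bound is the classical boundedness of weighted least squares solutions (Dikin 1974, Ben-Tal and Teboulle 1990). Let $b=|B_\ell|-1$ and $x=(f(h))_{h\ne0}$. Then $\Gamma(f)=\sum_iw_i(Px+y)_i^2$, where $i$ runs over finitely many pairs $(S,z)$, the weights $w_i$ are positive, and the entries of the matrix $P$ and of the vector $y$ are $0$ or $1$. Let $P^h$ be $P$ with column $h$ replaced by $y$. Cramer's rule and the Cauchy--Binet formula give
\[
f_\ell(h)=-\frac{\sum_Iw_I\det P_I\,\det P^h_I}{\sum_Iw_I(\det P_I)^2},
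\]
where $I$ runs over the sets of $b$ rows and $w_I=\prod_{i\in I}w_i$. As $\det P_I$ is an integer, $|\det P_I|\le(\det P_I)^2$. Also $|\det P_I^h|\le b!$. Therefore $|f_\ell(h)|\le b!$. \qed

\subsubsection{Proof of Proposition \ref{valid}}

We need two lemmas. Write $Z(\phi)=\hat T_a(\phi)-T(\phi)$, which is linear in $\phi$, and let $\|A\|_F$ be the Frobenius norm of a matrix $A$.

\begin{lemma}\label{bil}
Let $(Y_t,\phi_t)$ be stationary and square integrable, and let $(U_t,V_t)$ be its centered version. Suppose that $R(h)=\E U_0V_h$ is summable. For any filter $a$ we have $Z(\phi)=\sum_{t,z}A_{tz}U_tV_z$, where $A$ is a deterministic matrix with $\|A\|_F\le\Gamma(a)^{1/2}+N^{-1/2}$ whose absolute row and column sums are at most $2\|a\|_1+2/N$. Moreover
\[
|\E Z(\phi)|\le|\Gamma(a,R)-R(0)|+\big(\min\{\|a\|_1,\Gamma(a)^{1/2}\}+1/N\big)\|R\|_1 .
\]
\end{lemma}

\begin{proof}
Let $J$ be averaging over $\Omega$. For $t\in\Omega$ put $(F_a\phi)_t=\sum_ha(h)\phi_{t+h}$. By \eqref{That}, $Z(\phi)=\langle Y,A\phi\rangle$ with
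\[
A=(\Pi-J)F_a-N^{-1}(I-J)F_{\delta_0}.
\]
This matrix annihilates constants on both sides, so $Y$ and $\phi$ may be centered. The row and column bounds hold because $\Pi$ and $J$ are doubly stochastic. For $t\in S$, the entry $(t,z)$ of $\Pi F_a$ is $(a*\1_S)(z)/|S|$, whence $\|\Pi F_a\|_F^2=\Gamma(a)$. The Frobenius bound follows from $\Pi-J=(I-J)\Pi$. Next,
\[
\E\langle U,\Pi F_aV\rangle=\sum_S\frac1{|S|}\sum_{s,t\in S}\sum_ha(h)R(t+h-s)=\Gamma(a,R).
\]
Let $\Gamma_\Omega$ be the form attached to the map whose only source is $\Omega$. The same computation for $J$ gives
\[
\E Z(\phi)=\Gamma(a,R)-R(0)-\Gamma_\Omega(a,R)+N^{-1}\Gamma_\Omega(\delta_0,R).
\]
Finally $|\Gamma_\Omega(f,g)|\le\|f\|_1\|g\|_1$. The Cauchy--Schwarz inequality gives $\Gamma_\Omega(a)\le\Gamma(a)$, and therefore also $|\Gamma_\Omega(a,R)|\le\Gamma(a)^{1/2}\|R\|_1$.
\end{proof}

Now let $\nu=\nu_\ell$ and $a=f_\ell/\nu$. Put $y_S=Y_S/|S|$. In setting D define the quadratic form
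\[
W(\phi)=\frac1N\sum_Sy_S\sum_{t\in S}\big(\phi_t-(\Pi\phi)_t\big)^2 .
\]
In setting Q define $W$ in the same way with $1$ in place of $y_S$.

\begin{lemma}\label{mgf}
In $\M(\ell,L,M)$, let $\phi_t=\phi(X_t)$ with $|\phi|\le2M$, and let $\sigma^2=\Var\phi_0$. For $0\le\tau\le c\nu$,
\[
\E e^{\tau Z(\phi)}\le C\exp(C\tau^2\sigma^2/\nu),
\qquad
\E e^{-\tau W(\phi)}\le\exp(-c\tau\sigma^2+C\tau^2\sigma^2/\nu).
\]
\end{lemma}

\begin{proof}
We use the following remark twice. Suppose that centered variables $\xi_i$ each depend on the field at no more than three cells, and that each cell is involved in a bounded number of them. By (C1), a greedy colouring splits them into a bounded number $C_0$ of groups of independent variables. Jensen's inequality over the groups, together with $\E e^{C_0\xi_i}\ge1$, gives
\begin{equation}\label{colour}
\E\exp\sum_i\xi_i\le\prod_i\E e^{C_0\xi_i}.
\end{equation}

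By (C2), $R$ is supported in $B_\ell$. Lemma \ref{filter} gives $\Gamma(a,R)=R(0)$, $\Gamma(a)=1/\nu$ and $\|a\|_1\le C/\nu$. Since $\nu\le N$, Lemma \ref{bil} yields $|\E Z|\le C/\nu$ and $\|A\|_F^2\le4/\nu$. The absolute row and column sums of $A$ are at most $C/\nu$, and so is the operator norm of any submatrix. Write $Z=\E Z+Z_1+Z_2$, where $Z_1$ is the centered sum over the pairs with $|t-z|\le L$ and $Z_2$ is the sum over the other pairs. We have $\tau|\E Z|\le C$. By the Cauchy--Schwarz inequality it suffices to bound the exponential moments of $Z_1$ and $Z_2$ separately.

Conditioning on $X$ and using (C3), we get $\E(U_t^2V_z^2e^{|sU_tV_z|})\le C\sigma^2$ for $|s|\le c$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ then gives $\E\exp s(U_tV_z-\E U_tV_z)\le\exp(Cs^2\sigma^2)$. By \eqref{colour}, $\E e^{\tau Z_1}\le\exp(C\tau^2\sigma^2\|A\|_F^2)$.

For $Z_2$ we adapt the decoupling proof of the Hanson--Wright inequality (Rudelson and Vershynin 2013). Independently of the field, put each cell in a set $I$ with probability $1/2$, and draw two uniform residue classes of $\Z^d$ modulo $L+1$, all these choices being independent. Let $I_1$ be the part of $I$ in the first class. Let $I_2$ be the set of cells of the second class at distance larger than $L$ from $I$. The probability that $(t,z)\in I_1\times I_2$ is zero if $|t-z|\le L$. Otherwise it is $1/C_1$, with $C_1=2^{|B_L|+1}(L+1)^{2d}$. By Jensen's inequality it suffices to bound $\E\exp s\langle U,A'V\rangle$, where $s=C_1\tau$ and $A'$ is the restriction of $A$ to a fixed $I_1\times I_2$.

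All the variables in this expression are independent, and $|(A'V)_t|\le C/\nu$. Integrating in $U$ with the help of (C3) gives, for $s\le c\nu$,
\[
\E\exp s\langle U,A'V\rangle\le\E\exp\big(Cs^2\|A'V\|^2\big).
\]
A convex $1$-Lipschitz function of independent variables with values in $[0,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart 2013, Theorem 6.10). Since $\E\|A'V\|^2\le4\sigma^2/\nu$, we obtain $\|A'V\|\le2\sigma/\sqrt\nu+\zeta$ with $\zeta\ge0$ and $\Pr(\zeta>x)\le e^{-c\nu^2x^2}$. For $s\le c\nu$ the right side of the last display is therefore at most $2\exp(Cs^2\sigma^2/\nu)$. This proves the first inequality.

In setting D, $W(\phi)$ is the average of
\[
\frac1{2N}\sum_{t\in\Omega}\xi_t,\qquad\xi_t=Y_{\pi(t)}(\phi_t-\phi_{\pi'(t)})^2,
\]
over all pairs of permutations $\pi,\pi'$ of $\Omega$ which preserve each source. In setting Q the factor $Y_{\pi(t)}$ is omitted. We have $\xi_t\ge0$ and $\E\xi_t^2\le C\sigma^2$, so that $\E e^{-s(\xi_t-\E\xi_t)}\le e^{Cs^2\sigma^2}$ for all $s\ge0$. Jensen's inequality over $(\pi,\pi')$ and \eqref{colour} give $\E e^{-\tau(W-\E W)}\le\exp(C\tau^2\sigma^2/N)$.

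For $h\ne0$, the variables $\phi_0$ and $\phi_{(L+1)h}$ are independent. The triangle inequality in $L^2$ and stationarity then give $\E(\phi_h-\phi_0)^2\ge2\sigma^2/(L+1)^2$. With (C3) we obtain
\[
\E W(\phi)\ge\frac{(N-n)\sigma^2}{MN(L+1)^2}\ge c\sigma^2,
\]
and the second inequality follows.
\end{proof}

Since $\hat G(u)-G(u)=2Z(u)$, Proposition \ref{valid} follows from Markov's inequality applied to $e^{\tau Z(\pm u)}$, with $\tau=\min\{c\nu,\sqrt{x\nu}\}$. \qed

\subsubsection{Proof of Theorem \ref{main} (i)}

In setting Q, the second derivative of $H$ in a direction $\phi$ is $2W(\phi)$. In setting D it is $(2/N)\sum_SY_Sv_S$, where $v_S$ is the variance of $\phi$ on $S$ under the dasymetric weights. These weights are at least $e^{-2M}/|S|$. Hence in both settings $\hat G+c_0W$ is concave on the set of scores, with $c_0=e^{-2M}$.

Comparing the maximum of \eqref{agg} with its value at the vertex $j$ therefore gives
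\[
\hat G(\hat u)+\sum_k\hat\theta_k\hat G(u^k)\ge2\hat G(u^j)+c_0W(u^j-\hat u).
\]
The same concavity gives
\[
\hat G(\hat u)\ge\sum_k\hat\theta_k\hat G(u^k)+c_0\sum_k\hat\theta_kW(u^k-\hat u).
\]
We add these inequalities and use $W(u^j-\hat u)+\sum_k\hat\theta_kW(u^k-\hat u)=\sum_k\hat\theta_kW(u^k-u^j)$. Since $\hat G=G+2Z$ and $Z$ is linear, we get for every $j$
\[
\Er(\hat u)-\Er(u^j)\le\max_k\xi_{jk},
\qquad
\xi_{jk}=2Z(u^k-u^j)-\frac{c_0}2W(u^k-u^j).
\]
Let $\sigma^2$ be the variance of $u_0^k-u_0^j$. By Lemma \ref{mgf} and the Cauchy--Schwarz inequality,
\[
\E e^{\tau\xi_{jk}}\le C\exp(C\tau^2\sigma^2/\nu-c\tau\sigma^2)\le C
\]
for $\tau=c'\nu$ with $c'$ small enough. Thus $\E\exp(\tau\max_{j,k}\xi_{jk})\le CK^2$. Markov's inequality gives the bound in probability, and Jensen's inequality gives the bound $C(\log K)/\nu$ in expectation. The bound $C$ follows from $|G(u)|\le C(1+\bar Y)$. \qed

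\subsubsection{Proof of Theorem \ref{main} (ii)}

By Lemma \ref{filter}, it suffices to apply the next lemma with $f=f_\ell$ and $\Gamma_0=\nu_\ell$.

\begin{lemma}\label{lower}
Let $f$ be a filter with $f(0)=1$, $\|f\|_1\le\Lambda$ and $\Gamma(f)\le\min\{n,\Gamma_0\}$, and let $K\ge2$. There are $K$ scores, depending only on $K,\Lambda,\Gamma_0$, and finitely many laws such that every predictor satisfies, under one of these laws,
\[
\E\Er(\hat Y)-\min_k\E\Er(u^k)\ge c_\Lambda\min\{1,(\log K)/\Gamma_0\}.
\]
If $f$ is supported in $B_\ell$, the laws belong to $\M(\ell,2\ell,4)$.
\end{lemma}

\begin{proof}
In this proof the constants depend only on $\Lambda$. Let $p=\lfloor\log_2K\rfloor$ and $\eps=\eta\min\{1,p/\Gamma_0\}^{1/2}$, where $\eta\le1/(2\Lambda)$ will be chosen small. Let the $X_t=(j_t,s_t)$ be independent and uniform on $\{1,\dots,p\}\times\{-1,1\}$. For $\omega\in\{-1,1\}^p$ put $\psi_t=s_t\omega_{j_t}$. Under $P_\omega$ the counts are, given $X$, independent and Poisson with means
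\begin{equation}\label{hard}
\lambda_t=1+\eps\sum_hf(h)\psi_{t+h}\in[1/2,3/2].
\end{equation}
The last assertion of the lemma is then clear. The scores are $u^\omega_t=\eps\psi_t$, repeated if necessary to obtain $K$ of them.

{\it Gain of the right score.} Put $b=(I-\Pi)\psi$ and $g=(I-\Pi)F_f\psi$. Both have bounded entries. Given the data, the counts in a source are multinomial, so for $t\in S$
\begin{equation}\label{cond}
\E_\omega(Y_t\mid\text{data})=y_S\lambda_t/(\Pi\lambda)_t=y_S\big(1+\eps g_t+O(\eps^2)\big).
\end{equation}
In setting Q, $NG(u^\omega)=2\eps\langle Y-\Pi Y,b\rangle-\eps^2\|b\|^2$. In setting D, Taylor's formula gives the same expression with each $b_t^2$ replaced by $y_S(b_t^2+O(\eps))$. Since $\E_\omega(y_S\mid X)=1+O(\eps)$, in both settings
\[
\E_\omega G(u^\omega)=\frac{\eps^2}N\,\E\big(2\langle g,b\rangle-\|b\|^2\big)+O(\eps^3).
\]
The $\psi_t$ are independent signs. Hence $\E\|b\|^2=N-n$ and $\E\langle g,b\rangle=N-\Gamma(f,\delta_0)$, where $\Gamma(f,\delta_0)\le(n\Gamma(f))^{1/2}\le n$. Consequently
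\begin{equation}\label{oracle}
\E_\omega G(u^\omega)\ge\eps^2(1/2-C\eta).
\end{equation}

{\it Posterior of $\omega$.} Draw $\omega$ uniformly and let $\bar\omega_j=\E(\omega_j\mid\text{data})$. Then $\E(|\bar\omega_j|\mid X)$ is the total variation distance, given $X$, between the laws of the source counts given $\omega_j=1$ and given $\omega_j=-1$. The Kullback--Leibler divergence between Poisson laws with means $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. Given $X$, changing the sign of $\omega_j$ alone therefore produces a divergence of at most
\begin{equation}\label{KL}
\chi_j=8\eps^2\sum_S\frac1{|S|}\Big(\sum_{z:\,j_z=j}s_z\,(f*\1_S)(z)\Big)^2 .
\end{equation}
By Pinsker's inequality and convexity, $\E(|\bar\omega_j|\mid X)\le\sqrt{\chi_j}$. The numbers $w(z)=\sum_S(f*\1_S)(z)^2/|S|$ are at most $\Lambda^2$ and their sum is $\Gamma(f)$. Averaging first over the signs, we get for any cell $t$
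\[
\E\chi_{j_t}=8\eps^2\sum_zw(z)\,\Pr(j_z=j_t)\le8\eps^2(\Lambda^2+\Gamma_0/p)\le C\eta^2 .
\]
Hence $\E|\bar\omega_{j_t}|\le C\eta$. The variable $\bar g_t=\E(g_t\mid\text{data})$ is a linear combination of the $s_z\bar\omega_{j_z}$ whose coefficients have absolute sum at most $2\Lambda$. Thus $\E|\bar g_t|\le C\eta$.

{\it Gain of any predictor.} For both criteria, the expected error under the prior is minimized by $\mu_t=\E(Y_t\mid\text{data})$. By \eqref{cond}, $\mu_t=y_S(1+\eps\bar g_t+O(\eps^2))$. Given the data, the expected gain of $\mu$ over areal weighting is $N^{-1}\sum_S\sum_{t\in S}(\mu_t-y_S)^2$ in setting Q. In setting D it is
\[
\frac2N\sum_{S:\,y_S>0}\ \sum_{t\in S}\mu_t\log\frac{\mu_t}{y_S}
\le\frac2N\sum_{S:\,y_S>0}\ \sum_{t\in S}\frac{(\mu_t-y_S)^2}{y_S}.
\]
We have $\E y_S^4\le C$ and $|\bar g_t|\le C$. By the Cauchy--Schwarz inequality, the expected gain of any predictor under the prior is at most
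\[
C\eps^2\max_{S,\,t\in S}\E\big[(y_S+y_S^2)(\bar g_t^2+\eps^2)\big]\le C\eps^2\sqrt\eta .
\]
For small $\eta$ this is below \eqref{oracle} by at least $\eps^2/4$, which proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem \ref{corners}}

The vectors $v$ in $\Delta_q$ come in opposite pairs, so the Fourier transform of $\Delta_q$ is nonnegative and $\Delta_q(0)>0$. Taking $f=\Delta_q/\Delta_q(0)$ in \eqref{nu} proves the second statement. For the first one, let $n_S(f)$ be the number of cells at which $f*\1_S\ne0$.

{\it Reduction to integer filters.} Consider the finitely many families $\mathcal F$ of subsets of $B_\ell$. If $\delta_0$ lies in the span of $\{\1_P:P\in\mathcal F\}$, fix a representation $\delta_0=\sum_{P\in\mathcal F}\alpha_P\1_P$. Let $C_0$ be the largest of the sums $\sum_P|\alpha_P|$ so obtained. For each other family, fix an integer valued filter $f_{\mathcal F}$, supported in $B_\ell$, which is orthogonal to all these $\1_P$ and satisfies $f_{\mathcal F}(0)\ne0$. It exists because the span is a rational subspace.

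Given a map, take $\mathcal F=\{P:|\langle f_\ell,\1_P\rangle|<1/C_0\}$. This family is of the second kind, since otherwise $|f_\ell(0)|<1$. For $f$ supported in $B_\ell$ we have $(f*\1_S)(z)=\langle f,\1_P\rangle$ with $P=B_\ell\cap(z-S)$. Hence $|f_\ell*\1_S|\ge1/C_0$ wherever $f_{\mathcal F}*\1_S\ne0$, and
\[
\nu_\ell\ge C_0^{-2}\sum_Sn_S(f_{\mathcal F})/|S| .
\]
There are finitely many filters $f=f_{\mathcal F}$. It remains to show for each of them that, for all large $q$, $\cor_q(S)\le C_{f,q}\,n_S(f)$ for every finite $S$.

{\it Reduction to differences.} This step is a counting version of the dilation argument of Kari and Szabados (2020). Identify a filter $g$ with the Laurent polynomial $\sum_hg(h)x^h$, so that convolution becomes multiplication. Let $\mathcal I$ be the set of $g$ for which there is a constant $C_g$ with $n_S(g)\le C_g\,n_S(f)$ for all finite $S$. This set is an ideal, and it contains $f$.

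Put $f^{[j]}=\sum_hf(h)x^{jh}$. Suppose that $f^{[j]}\in\mathcal I$, and let $p>\|f\|_1$ be prime. Then $f^{[jp]}\equiv(f^{[j]})^p$ modulo $p$. The values of $f^{[jp]}*\1_S$ are integers of absolute value less than $p$. Where they are nonzero they are therefore nonzero modulo $p$, and $(f^{[j]})^p*\1_S$ is nonzero too. It follows that $f^{[jp]}\in\mathcal I$.

Let $r=\|f\|_1!$. For $i\ge0$, all prime factors of $1+ir$ exceed $\|f\|_1$, so
\[
f^{[1+ir]}=\sum_hf(h)x^h(x^{rh})^i\in\mathcal I .
\]
Hence $\sum_hf(h)x^h\Phi(x^{rh})\in\mathcal I$ for every polynomial $\Phi$ whose coefficients are Laurent polynomials. Take $\Phi(y)=\prod_{v\in B_\ell\setminus\{0\}}(y-x^{rv})$. Only the term $h=0$ remains, and we get $\prod_{v\in B_\ell\setminus\{0\}}(1-x^{rv})\in\mathcal I$. This product divides $\Delta_q$ for $q\ge r\ell$, so $\Delta_q\in\mathcal I$. \qed

\subsubsection{Proof of Proposition \ref{shapes}}

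(i) As in the proof of Lemma \ref{filter}, $\Delta_q*\1_S\ne0$. Thus $\cor_q(S)\ge1$, and Theorem \ref{corners} gives the lower bound. For the upper bound take $f=\delta_0-\delta_e$, where $e$ is a coordinate vector.

(ii) A box with sides $r_i$ contributes $\prod_i(1-|h_i|/r_i)_+$ to $\gamma(h)$. In dimension one, the convolution of $(1-|h|/r)_+$ with $(-\frac12,1,-\frac12)$ equals $1/r$ at $0$ and vanishes for $0<|h|<r$. The stated filter therefore satisfies $f*\gamma=(\sum_S1/|S|)\,\delta_0$ on $B_\ell$. This characterizes the minimizer and gives the minimum.

(iii) For large $r$, $|S|$ is of order $r^2$ and $\per(S)\le Cr$. By (i) and Theorem \ref{corners}, it suffices to show that $\cor_q(S)\ge cr$ for each fixed $q$.

On some $C^1$ arc of the boundary, the tangent directions fill an interval, whose interior contains a rational direction. A change of coordinates in $GL_2(\Z)$ makes this direction horizontal. It turns $B_q\setminus\{0\}$ into a symmetric set $V$ contained in some $B_{q'}$. Choose an interior point of the arc at which the slope lies in $(0,1/(3q'))$. After a central symmetry if necessary, the domain lies below the arc near this point. Thus, in a disc of radius $cr$ centered on the dilated arc, $S$ contains all lattice points strictly below the graph of a function $g$ and none strictly above, where $c\le g'\le1/(3q')$.

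Let $V^+$ be the set of $v\in V$ with $v_2>0$, or with $v_2=0$ and $v_1<0$. Up to sign and translation, $\Delta_q$ is $\prod_{v\in V^+}(1-x^{-v})^2$. The convolution of this filter with $\1_S$ at a cell $z$ equals $\1_S(z)$ plus a linear combination of the values $\1_S(z+w)$, where $w$ runs over finitely many nonempty sums of elements of $V^+$. Each such $w$ satisfies either $w_2=0$ and $w_1<0$, or $w_2\ge1$ and $w_1\le q'w_2$.

In the inner half of the disc, the graph crosses at least $cr$ integer heights $j$. For each of them let $z=(i,j)$ be the leftmost point of $S$ in that row of the disc, so that $g(i-1)\le j$. If $w_2=0$, then $z+w\notin S$ by the choice of $z$. If $w_2\ge1$, then
\[
g(i+w_1)\le j+\frac{q'w_2+1}{3q'}<j+w_2,
\]
and again $z+w\notin S$. The convolution therefore equals $1$ at $z$, and each height gives a different corner. \qed

\subsubsection{Proof of Theorem \ref{mse}}

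(i) Fix $k$, and put $g=e^{u^k}$ and $\theta=\E Y_0/\E g_0\in[0,Me^M]$. The residuals $\xi_t=Y_t-\theta g_t$ are centered, and $Y_t-\hat Y_t^{DAX}(u^k)=\xi_t-g_t\xi_S/g_S$ for $t\in S$. Choose $\theta'$ so that $\zeta_t=(\xi_t-\theta')g_t$ is centered. Then
\[
\sum_{t\in S}(\xi_t-g_t\xi_S/g_S)^2\ge\sum_{t\in S}\xi_t^2-2\theta'\xi_S-2\xi_S\zeta_S/g_S .
\]
By (C1) and (C3), $\E\xi_S^2$ and $\E\zeta_S^2$ are at most $C|S|$, while $g_S\ge e^{-M}|S|$. Therefore
\[
\E\Er^Q\big(\hat Y^{DAX}(u^k)\big)\ge\E\xi_0^2-Cn/N .
\]
Now apply Theorem \ref{main} (i) in setting Q, with $Me^{2M}$ in place of $M$, to the scores $\vartheta e^{u^k}$, where $k\le K$ and $\vartheta$ runs over $\lceil\nu_\ell\rceil+1$ equally spaced points of $[0,Me^M]$. For the point $\vartheta$ closest to $\theta$, the expected error of $\hat Y^{AdR}(\vartheta g)$ is at most $\E(Y_0-\vartheta g_0)^2\le\E\xi_0^2+C/\nu_\ell$. The result follows.

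\medskip
(ii) The construction is in the spirit of the non-Poisson processes with Poisson counts of Moran (1967). Let $e=(1,0)$ and $X_t=\xi_t+\xi_{t+e}$, where the $\xi_t$ are independent and uniform on $\{0,1\}$. Given $X$, each cell $t$ receives a Poisson number of points with mean $\beta X_t$, where $0<\beta\le1/4$. In addition, each cell $z$ independently sends a cluster of points to the cells $z,z+e,z+2e$, with generating function
\[
g_\eps(x_0,x_1,x_2)=e^{(x_0+x_1+x_2-3)/3}+\eps(x_0-x_1)(x_1-x_2).
\]
For $|\eps|\le\eps_0=1/50$ its coefficients are nonnegative, because $\eps_0<e^{-1}/18$. The resulting law $P_\eps$ satisfies (C1) and (C2) with $L=2$ and $\ell=1$. It satisfies (C3) with $M=4$, since
\[
\E_\eps(x^{Y_t}\mid X)=e^{(\beta X_t+2/3)(x-1)}\big(e^{(x-1)/3}-\eps(x-1)^2\big).
\]

Given $X$, the generating function of $(Y_t)_{t\in\Omega}$ is
\[
\exp\Big(\beta\sum_tX_t(x_t-1)\Big)\prod_zg_\eps(x_z,x_{z+e},x_{z+2e}),
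\]
where $x_t=1$ outside $\Omega$. Suppose that $x$ is constant on each square of the grid. Among three consecutive cells, two adjacent ones lie in the same square. So no factor depends on $\eps$ at $x$, and by the product rule the first derivatives at $x$ are affine in $\eps$. Hence the data have the same law as under $P_0$, which is the Poisson model with means $1+\beta X_t$, and $\E_\eps(Y_t\mid\text{data})$ is affine in $\eps$.

Let $\hat Y^b$ be the dasymetric predictor with weights $1+bX_t$. Under $P_0$, $\hat Y^\beta$ is the conditional expectation of $Y$ given the data. We may assume that $\hat Y$ is square integrable. Then $\E_\eps[\Er^Q(\hat Y)-\Er^Q(\hat Y^\beta)]$ is affine in $\eps$ and nonnegative at $0$, so it is nonnegative at $\eps_0$ or at $-\eps_0$. It remains to show that under each of these two laws some $\hat Y^b$ is strictly better than $\hat Y^\beta$. The risk $\rho_\eps(b)=\E_\eps\Er^Q(\hat Y^b)$ does not depend on the number of squares.

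The perturbation leaves the means unchanged. It changes $\Cov(Y_t,Y_{t\pm je}\mid X)$ by $-2\eps$, $2\eps$ and $-\eps$ for $j=0,1,2$, and it changes no other covariance. So it changes $\E(Y_tY_S\mid X)$ by $\eps v_t$, where $v=-\delta_1+\delta_2+\delta_{r-1}-\delta_r$ along each row of $S$. With $m=r^2$, and up to a term which does not depend on $b$,
\[
\rho_\eps(b)=\rho_0(b)-\frac{2\eps}m\Phi(b),
\qquad
\Phi(b)=\E\sum_{t\in S}v_t\frac{1+bX_t}{m+bX_S}.
\]
We have $\sum_tv_t=0$. Moreover $\Cov(X_t,X_S)$ equals $3/4$ in the first and last columns of $S$ and $1$ in the others. Thus $\Phi(b)=-rb^2/(2m^2)+O(b^3)$, and we can choose $\beta$ with $\Phi'(\beta)\ne0$. Since $\rho_0'(\beta)=0$, we get $\rho'_{\pm\eps_0}(\beta)\ne0$. There are therefore $b_\pm$ close to $\beta$ with $\rho_{\pm\eps_0}(b_\pm)<\rho_{\pm\eps_0}(\beta)$. The two scores are $\log(1+b_\pm x)$, and $c_r$ is the smaller of the two gaps. \qed

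\subsubsection{Proof of Theorem \ref{iff}}

If every $\Theta_q$ tends to infinity, then so does every $\nu_\ell$, by Theorem \ref{corners}. For $\ell\ge4$, let $C_\ell$ be the constant of Theorem \ref{main} (i) for $\M(\ell,2\ell,\ell)$. Use the combined predictor with a range $\ell$ which tends to infinity so slowly that $C_\ell/\nu_\ell\to0$. Each fixed model is eventually contained in $\M(\ell,2\ell,\ell)$, so these predictors dominate.

Conversely, if some $\Theta_q$ is bounded along a subsequence, then some $\nu_\ell$ is bounded along it by a number $\Gamma_0$. Lemma \ref{lower} with $f=f_\ell$ and $K=2$ provides a fixed pair of scores which cannot be dominated. \qed

\subsubsection{Proof of Theorem \ref{long}}

Note that $1\le\nu_*\le n+1\le N$.

(i) Every filter satisfies $|f(0)|\le\nu_*^{-1/2}(\Gamma(f)^{1/2}+\|f\|_1)$. We use the duality familiar from the estimation of linear functionals (Donoho 1994). By the Hahn--Banach theorem, $f\mapsto f(0)$ is the sum of two linear forms, bounded respectively by $\nu_*^{-1/2}\Gamma(f)^{1/2}$ and $\nu_*^{-1/2}\|f\|_1$. The first one is $\Gamma(a_0,\cdot)$ for some $a_0$ in the Hilbert completion of the filters, with $\Gamma(a_0)\le1/\nu_*$. Choose a filter $a$ with $\Gamma(a-a_0)\le1/(n\nu_*)$. Since $\Gamma(f)\le n\|f\|_1^2$,
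\[
\Gamma(a)\le4/\nu_*,\qquad|\Gamma(a,f)-f(0)|\le2\nu_*^{-1/2}\|f\|_1 .
\]
The second bound extends by continuity to all summable $f$. Lemma \ref{bil} now gives $|\E Z(u)|\le C\nu_*^{-1/2}$ and $\|A\|_F^2\le9/\nu_*$.

The covariance of $U_tV_z$ and $U_{t'}V_{z'}$ is the sum of a fourth order cumulant and of two products of covariances. Its absolute sum over $(t',z')$ is at most $M+2M^2$. Hence
\begin{equation}\label{var}
\Var\sum_{t,z}A_{tz}U_tV_z\le(M+2M^2)\|A\|_F^2 ,
\end{equation}
which proves the first claim. The excess error of the selected score is at most $2\max_k|\hat G_a(u^k)-G(u^k)|$, and the second claim follows.

(ii) Choose $f$ with $f(0)=1$ and $\Gamma(f)+\|f\|_1^2\le\min\{2\nu_*,n+1\}$. Consider the two laws $P_\pm$ given by \eqref{hard} with $p=1$, $X_t=s_t$ and $\eps=1/(4\sqrt{\nu_*})$, so that $\eps\|f\|_1\le1/2$. Under them, the logarithm of $\E\exp\sum_t(\alpha_tY_t+\beta_ts_t)$ is
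\[
\sum_z\Big[e^{\alpha_z}-1+\log\cosh\Big(\beta_z\pm\eps\sum_hf(h)(e^{\alpha_{z-h}}-1)\Big)\Big].
\]
This is a sum of translates of one function, whose Taylor coefficients up to order four have absolute sum bounded by an absolute constant. So both laws belong to $\M_\infty(M)$. By \eqref{KL}, the divergence between the two laws of the data is at most $8\eps^2\Gamma(f)\le1$.

By \eqref{gain}, estimating $G(u)$ amounts to estimating $T=N^{-1}\sum_tY_ts_t$. We have $\E_\pm T=\pm\eps$. Writing $T=\bar s+N^{-1}\sum_tU_ts_t$ and using \eqref{var}, we get $\Var T\le C/N$. Let $\tilde T$ be an estimator and put $\rho^2=\max_\pm\E_\pm(\tilde T-T)^2$. Le Cam's two point inequality gives $\max_\pm\E_\pm(\tilde T\mp\eps)^2\ge c\eps^2$, whence $\rho+C/\sqrt N\ge c\eps$. On the other hand, the multinomial law of the counts given the data yields
\[
\rho^2\ge\E\Var(T\mid\text{data})=\frac1{N^2}\E\sum_S\min_{x\in\mathbb R}\sum_{t\in S}\lambda_t(s_t-x)^2\ge\frac{N-n}{2N^2}\ge\frac1{4N}.
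\]
These two bounds together give $\rho\ge c\eps$.

(iii) Sufficiency follows from (i). If $\nu_*$ is bounded along a subsequence, then the filters chosen in (ii) satisfy $\Gamma(f)\le n$, and $\Gamma(f)$ and $\|f\|_1$ are bounded. Lemma \ref{lower} with $K=2$ provides a fixed pair of scores which cannot be dominated. The laws of that lemma belong to $\M_\infty(M)$ by the computation in (ii). \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Applebaum, L., Dick, T., Gentile, C., Kaplan, H. and Koren, T. (2025). Optimal learning from label proportions with general loss functions. arXiv:2509.15145.

Arambepola, R., Lucas, T., Nandi, A., Gething, P. and Cameron, E. (2020). A simulation study of disaggregation regression for spatial disease mapping. arXiv:2005.03604.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. {\it Linear Algebra Appl.} 139.

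Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Busa-Fekete, R., Dick, T., Gentile, C., Kaplan, H., Koren, T. and Stemmer, U. (2025). Nearly optimal sample complexity for learning with label proportions. arXiv:2505.05355.

Chen, A., Gentile, C., Kaplan, H. and Koren, T. (2026). Supervised learning with hidden correspondences. arXiv:2612.02241.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. {\it Ann. Statist.} 40.

Dikin, I. I. (1974). On the speed of an iterative process. {\it Upravlyaemye Sistemy} 12.

Do, V. H., Thomas-Agnan, C. and Vanhems, A. (2015). Accuracy of areal interpolation methods for count data. {\it Spatial Statistics} 14, 412--438. arXiv:1501.07506.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.} 22.

Goodchild, M. F. and Lam, N. S. (1980). Areal interpolation: a variant of the traditional spatial problem. {\it Geo-Processing} 1.

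Goovaerts, P. (2008). Kriging and semivariogram deconvolution in the presence of irregular geographical units. {\it Math. Geosci.} 40.

Huang, X. (2026). A unified theory of scale. arXiv:2611.38433.

Journel, A. G. and Huijbregts, C. J. (1978). {\it Mining Geostatistics}. Academic Press.

Kari, J. and Szabados, M. (2020). An algebraic geometric approach to Nivat's conjecture. {\it Inform. and Comput.} 271.

Moran, P. A. P. (1967). A non-Markovian quasi-Poisson process. {\it Studia Sci. Math. Hungar.} 2.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} 18.

Sadahiro, Y. (1999). Accuracy of count data transferred through the areal weighting interpolation method. CSIS Discussion Paper 5, University of Tokyo.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In {\it Learning Theory and Kernel Machines}. Springer.

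\endgroup
\end{document}
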